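# The Memory Cost of Coherent Robust Inference for Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference on a data stream should use little memory, resist outliers, and be coherent, meaning that its answer does not depend on the order of the observations. We determine what it costs to have all three. Our main theorem holds for every model and every task: under Huber contamination, any deterministic coherent procedure with $S$ bits of memory can be replaced by $2S$ bounded running averages. The loss in risk and in tolerated contamination is negligible once the stream length exceeds a fixed polynomial in $S$. We then solve the resulting problem for Bayesian Linear Regression with $p\ge2$ regressors, coefficients bounded by $R$, noise level $\sigma$ and a small outlier fraction $\varepsilon$. The error is at least of order $\varepsilon\max\{\sigma,RS^{-1/p}\}$. For $S$ at least exponential in $p$, a sketch of the $\beta$-divergence loss attains this rate up to a logarithmic factor. Optimal accuracy therefore takes about $(R/\sigma)^p$ bits, while memory polynomial in $p$ suffices if either coherence or robustness is given up.

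## 1 Introduction

On-line Bayesian methods rely on two features of conjugate updating. The posterior is carried by a small summary, and it is the same for every ordering of the data. Bayesian On-line Changepoint Detection (BOCPD), for instance, keeps one such summary for each candidate position of the last changepoint (CP) (Adams and MacKay, 2007; Fearnhead and Liu, 2007). These updates are easily misled by outliers.

Knoblauch, Jewson and Damoulas (2018) addressed this with General Bayesian Inference (GBI) under the $\beta$-divergence ($\beta$-D), taking Bayesian Linear Regression (BLR) as their main example. Their exact parameter posterior ignores the order of the data but depends on the whole segment. To reach constant space, they fit a variational approximation by stochastic gradients on a moving window, which makes the answer order-dependent.

Later methods face the same choice. The robust filter of Duran-Martin et al. (2024) weights each observation by its distance from the current prediction, and so depends on the order. The same holds for the algorithms of Diakonikolas et al. (2022), which perform robust regression in nearly linear memory. Altamirano, Briol and Knoblauch (2023) instead construct exactly conjugate posteriors with bounded influence, and argue that robustness and tractability need not conflict.

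Bounded influence does not say how large the error under contamination is. We show that once this error is measured, there is a conflict that no loss function or approximation scheme removes. The paper makes three contributions:

1. **Robust coherence reduces to averaging.** Whatever a coherent $S$-bit procedure achieves under contamination can be achieved from $2S$ bounded averages (Theorem 1). We assume nothing about the model, the sample space or the form of the update, and the outliers are merely i.i.d.
2. **A curse of dimensionality for BLR.** Coherent robust regression with $S$ bits has error at least of order $\varepsilon RS^{-1/p}$, however small the noise (Theorem 2). Level shifts of that size cannot be reliably detected from the summary of a segment.
3. **Choosing $\beta$ under a memory budget.** A sketch of the $\beta$-D loss matches the lower bound, with a value of $\beta$ determined by the available memory (Theorem 3).

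Section 2 defines coherent procedures and states the reduction. Section 3 applies it to BLR and to CP detection. Section 4 gives the matching construction. All proofs are in the Appendix.

## 2 Coherent Inference in Bounded Memory

### 2.1 General Bayesian Inference (GBI) and coherence

Given a prior $\pi$ and a loss $\ell$, GBI (Bissiri, Holmes and Walker, 2016) reports
$$\pi(\theta\mid z_{1:n})\propto\pi(\theta)\exp\Big\{-\sum_{t=1}^n\ell(\theta\mid z_t)\Big\}.\tag{1}$$
This is a symmetric function of the data. Symmetry is the only property of (1) that we retain.

Let $\mathcal Z$ be a measurable space and $S\ge2$ an integer. An **$S$-bit procedure** for streams of length $n$ has at most $2^S$ states, a fixed initial state, and measurable updates $s_t=U_t(s_{t-1},z_t)$. Its **report** $a(z_{1:n})$ is a function of the final state, such as a posterior, an estimate or a decision. The updates may depend on $t$ and may take unlimited computation. The procedure is **coherent** if permuting $z_1,\dots,z_n$ never changes the report. Its internal states may still depend on the order.

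We write $Gf=\int f\,dG$ and use the contamination neighbourhoods of Huber (1964),
$$\mathcal B_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon Q:\ Q\text{ a distribution on }\mathcal Z\}.$$
Let $\mathcal A$ be the finite set of possible reports. A **task** consists of a set $\mathcal P$ of distributions and a cost $L:\mathcal P\times\mathcal A\to[0,1]$. The risk of the procedure is
$$\operatorname{Risk}_\varepsilon=\sup_{P\in\mathcal P}\ \sup_{H\in\mathcal B_\varepsilon(P)}\ \mathbb E_{z_{1:n}\sim H^{\otimes n}}\,L\big(P,a(z_{1:n})\big).$$
Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.2 Robust coherent procedures reduce to averages

Running sums are coherent. So are maxima, linear spans, and many summaries built from hash functions. The next theorem shows that under contamination none of these is more useful than sums.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\in(0,1/2]$ and $n\ge C_0(S/\kappa)^{15}$. Every coherent $S$-bit procedure determines a measurable map $T:\mathcal Z\to[-1,1]^{2S}$ for which the following holds. For every task and every $\varepsilon\in[\kappa,1]$, there are distributions $\psi_v$ on $\mathcal A$, indexed by $v\in\mathbb R^{2S}$, such that*
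$$\sum_{a\in\mathcal A}\psi_v(a)L(P,a)\le\operatorname{Risk}_\varepsilon+\kappa$$
*whenever $P\in\mathcal P$, $G\in\mathcal B_{\varepsilon-\kappa}(P)$ and $\|v-GT\|_\infty\le n^{-1/3}$.*

To use the theorem on a stream, round $T$ to multiples of $1/n$ and keep its running sum. At the end, draw a report from $\psi_v$, where $v$ is the average. By Hoeffding's inequality, $v$ misses the required precision with probability at most $4S\exp(-n^{1/3}/8)$. The new procedure stores $O(S\log n)$ bits and needs no additional data. Conversely, sums of rounded statistics are always coherent. Up to a logarithmic factor and the slack $\kappa$, the memory needed for coherent robust inference on long streams thus equals the number of averages needed.

In the language of Kearns (1998), coherent robust procedures are non-adaptive statistical query algorithms. Lower bounds for such algorithms therefore become unconditional lower bounds on memory.

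Each hypothesis is needed.

- **Contamination.** The span over $\mathbb F_2$ of the examples seen so far is a small coherent summary that learns parities from clean data. Polynomially many averages of inverse polynomial precision cannot do this (Kearns, 1998).
- **Coherence.** An order-dependent procedure can store its first few observations and ignore the rest. Section 4 shows that this can save an exponential amount of memory.
- **Determinism.** A reservoir sample is order-invariant in law and gives the same saving. If a random seed is drawn first and the outlier distribution may depend on it, the theorem applies seed by seed.

Results saying that only sums will do are known in two other settings. The Darmois–Koopman–Pitman theorem (Koopman, 1936) assumes exact sufficiency and smoothness, and a recent relative concerns order-invariant learners of natural gradient type (arXiv:2612.28764). Turnstile streaming algorithms can be replaced by linear sketches (Ganguly, 2008; Li, Nguyen and Woodruff, 2014; Kallaugher and Price, 2020; Jiang, Liu and Yu, 2026). Those reductions use deletions, and their stream lengths grow with the alphabet. Theorem 1 has no deletions, and its threshold for $n$ does not involve $\mathcal Z$.

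Our proof starts from the equivalence of data sets that Feldman et al. (2010) used to make symmetric streaming algorithms mergeable. We measure the distance between two data sets by the number of points one must append to make them equivalent. Samples with nearly equal averages of $T$ turn out to be close in this distance. It remains to hide the appended points inside i.i.d. contamination. Comparisons of adaptive and i.i.d. outliers usually rely on subsampling (Blanc et al., 2022), which would destroy coherence, so we use an entropy argument.

## 3 Quantifying the Cost for Bayesian Linear Regression

### 3.1 Parameter inference

Let $p\ge2$ and $0<\sigma\le R$, with $\sigma$ known. For $\theta=(\mu,b)\in\mathbb R\times\mathbb R^p$, let $P_\theta$ be the law of $z=(x,y)$ given by
$$x\sim\mathcal N(0,I_p),\qquad y\mid x\sim\mathcal N(\mu+b^\top x,\sigma^2).$$
The parameter space is $\Theta=[-R,R]^{p+1}$. Outliers may affect both $x$ and $y$.

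Reports are now distributions on $\mathbb R^{p+1}$, with point estimates regarded as point masses. A procedure has **accuracy $\delta$ at level $\varepsilon$** if the expected reported mass at Euclidean distance more than $\delta$ from $\theta$ is at most $1/3$, for all $\theta\in\Theta$ and all sampling distributions in $\mathcal B_\varepsilon(P_\theta)$. With unlimited memory and a long stream, the best accuracy is of order $\varepsilon\sigma$ (see Gao, 2020).

**Theorem 2.** *Let $0<\varepsilon\le1/4$.*

*(a) Let $T:\mathbb R^{p+1}\to\mathbb R^k$ be integrable under $P_\theta$ for every $\theta\in\Theta$, and let $0<\Delta\le\varepsilon Rk^{-1/p}/210$. There are $\theta,\theta'\in\Theta$ that differ by $\Delta$ in the intercept and agree otherwise, and $G\in\mathcal B_\varepsilon(P_\theta)$, $G'\in\mathcal B_\varepsilon(P_{\theta'})$, such that $GT=G'T$.*

*(b) If $n\ge C_0(2S/\varepsilon)^{15}$, every coherent $S$-bit procedure with accuracy $\delta$ at level $\varepsilon$ satisfies*
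$$\delta\ \ge\ \frac{\varepsilon}{1200}\max\big\{\sigma,\ RS^{-1/p}\big\}.$$

For arbitrary $n$, part (b) gives
$$S\ \ge\ \min\Big\{\Big(\frac{\varepsilon R}{1200\,\delta}\Big)^{p},\ c\,\varepsilon n^{1/15}\Big\}.$$
So the memory must grow polynomially with the stream until it reaches the size of a $p$-dimensional grid.

Part (a) covers conjugate GBI in exact arithmetic. Suppose that $\ell(\theta\mid z)=\phi(\theta)^\top T(z)$, up to terms involving only $\theta$ or only $z$. Then $G$ and $G'$ induce the same expected loss, up to a constant. Gaussian posteriors built from score matching, as in Altamirano et al. (2023), have this form with $k=O(p^2)$, so $k^{1/p}$ is bounded. For any weight function fixed in advance, their worst-case asymptotic bias in BLR is at least of order $\varepsilon R$. It scales with the range of the parameters even when the noise is tiny.

The proof uses the smoothing property of the Radon transform (Natterer, 1986). For most slopes $b$, a given set of statistics sees only slow variation in the intercept, and outliers can cancel slow variation. Cancelling low moments with outliers is familiar from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). The split into a part controlled by Bernstein's inequality and a remainder small in $L^2$ follows the proof of the $K$-convexity estimate in Pisier (1989).

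### 3.2 Changepoint detection

In BOCPD each candidate segment starts from the same prior and builds its own summary. The next result limits what such a summary can reveal about a change.

**Corollary 1.** *Let $0<\varepsilon\le1/4$, $n\ge C_0(2S/\varepsilon)^{15}$ and $0<\Delta\le\varepsilon RS^{-1/p}/600$. For every coherent $S$-bit procedure there are $\theta,\theta'\in\Theta$, differing by a level shift $\Delta$, with the following property. Suppose that an alarm rule sees any amount of past data from $P_\theta$, and the report on an independent new segment of length $n$. Then its worst-case false alarm probability over $\mathcal B_\varepsilon(P_\theta)$, or its worst-case miss probability over $\mathcal B_\varepsilon(P_{\theta'})$, is at least $(1-\varepsilon)/2$.*

The corollary concerns detectors that see the new segment through a coherent summary. It does not cover order-dependent quantities, such as accumulated $\beta$-D predictive scores.

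## 4 Choice of $\beta$ under a Memory Budget

For BLR with known $\sigma$, the $\beta$-D loss (Basu et al., 1998) is an affine function of
$$\exp\Big\{-\frac{\beta\,(y-\mu-b^\top x)^2}{2\sigma^2}\Big\}.\tag{2}$$
Fix a width $w\in[\sigma,R]$ and put $\beta=\sigma^2/(2w^2-\sigma^2)$. We keep running sums from which the average of (2) can be approximated for all $\theta$ at once, after discarding observations with very large $|x|$. We then report the parameter whose predicted loss surface is closest to the stored one.

The sums are approximate sufficient statistics in the spirit of Huggins, Adams and Broderick (2017). Their number is controlled by a factorization and a random projection, as in work on approximate rank (Lee and Shraibman, 2009). The report is a minimum distance estimate, not the posterior (1).

**Theorem 3.** *Let $0<\varepsilon<1/3000$, $\sigma\le w\le R$ and $n\ge C\varepsilon^{-2}p\log(2pR/w)$. There is a coherent procedure, consisting of running sums, that has accuracy $3000\,\varepsilon w$ at level $\varepsilon$ and uses at most*
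$$(CR/w)^p\log^2(nR/w)\ \text{ bits}.$$

Together with Theorem 2, this determines the trade-off between memory and accuracy.

**Corollary 2.** *Let $0<\varepsilon<1/3000$, $n\ge C_0(2S/\varepsilon)^{15}$ and $S\ge C^p\log^2n$. The infimum $\delta^*$ of the accuracies of coherent $S$-bit procedures at level $\varepsilon$ satisfies*
$$c\,\varepsilon\max\big\{\sigma,\ RS^{-1/p}\big\}\ \le\ \delta^*\ \le\ C\,\varepsilon\max\big\{\sigma,\ R\,(S/\log^2n)^{-1/p}\big\}.$$

The upper bound is attained with
$$\beta\asymp\min\big\{1,\ (\sigma/R)^2(S/\log^2n)^{2/p}\big\}.$$
A smaller budget thus pushes $\beta$ towards $0$, the value at which the $\beta$-D posterior becomes the conjugate one.

The table gives the memory for accuracy $O(\varepsilon\sigma)$ on a long stream.

| Requirements | Memory in bits |
|---|---|
| Coherent, clean data (rounded conjugate sums) | $O\big(p^2\log(npR/\sigma)\big)$ |
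| Robust, order-dependent (Appendix C.3) | $O\big(\varepsilon^{-2}p^2\log^2(2pR/\sigma)\big)$ |
| Coherent and robust | between $(cR/\sigma)^p$ and $(CR/\sigma)^p\log^2(nR/\sigma)$ |

## 5 Conclusion

Under contamination, coherent inference in bounded memory is no more powerful than averaging fixed features of the data. For regression, optimal accuracy then requires a number of features exponential in the number of regressors. Robust on-line methods that use windows, subsampling or weights centred at the current fit give up order invariance or determinism. Our results show that one of these concessions is necessary for optimal accuracy in small memory.

We have not optimized the constants or the exponent $15$. Some polynomial threshold is unavoidable, since a short stream can be stored in sorted form. The construction in Theorem 3 establishes the memory rate and is not computationally efficient.

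# Appendix

## A Proof of Theorem 1

### A.1 A distance between data sets

Group together the points of $\mathcal Z$ on which all the maps $U_t(s,\cdot)$ agree. This gives finitely many measurable cells. Choose one point in each cell. Replacing every observation by the chosen point of its cell changes no report, so we may treat $\mathcal Z$ as finite. The functions constructed below are extended to be constant on cells, and the outlier distributions constructed below live on the chosen points.

We identify a multiset $u$ with an integer-valued measure of mass $|u|$. By coherence, $a(u)$ is well defined when $|u|=n$. For $|u|=|u'|\le n$, write $u\sim u'$ if
$$a(u+w)=a(u'+w)\quad\text{for all multisets }w\text{ of size }n-|u|.$$
Declare all multisets of a common size above $n$ equivalent, and write $[u]$ for the class of $u$.

If some orderings of $u$ and $u'$ lead to the same state, then $u\sim u'$. Hence there are **at most $2^S$ classes of each size**. Also, **$u\sim u'$ implies $u+w\sim u'+w$** for every multiset $w$.

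For $|u|=|u'|$ define
$$D(u,u')=\min\{|e|:\ u+e\sim u'+e'\text{ for some multisets }e,e'\}.$$
This is symmetric. Adding equivalences shows that it satisfies the triangle inequality, and that
$$D(u+w,u'+w')\le D(u,u')+D(w,w').\tag{3}$$
Directly from the definition,
$$D(u,u')\le\tfrac12\|u-u'\|_1,\qquad D(u,u')\le D(u+w,u'+w)+|w|.\tag{4}$$
For the first inequality, take $e=(u'-u)_+$ and $e'=(u-u')_+$.

The first lemma is a form of the blowing-up lemma (see Marton, 1986).

**Lemma 1.** *Let $X$ consist of $m$ draws, made either i.i.d. or without replacement from a fixed multiset. There is a fixed multiset $u$ with $\mathbb E D(X,u)\le\sqrt{mS}$.*

*Proof.* Choose $u$ in a class of probability at least $2^{-S}$. Replacing one element of $X$ changes $D(X,u)$ by at most $1$. So each increment of its Doob martingale lies, conditionally, in an interval of length $1$. Without replacement, this is seen by coupling the continuations of two different draws through the exchange of those two items. The Azuma–Hoeffding inequality gives
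$$2^{-S}\le\mathbb P\big(D(X,u)=0\big)\le\exp\{-2(\mathbb ED(X,u))^2/m\}.\qquad\square$$

For a nonnegative measure $\lambda$ of positive integer mass $|\lambda|$, let $\langle\lambda\rangle$ be the multiset that Lemma 1 gives for $|\lambda|$ i.i.d. draws from $\lambda/|\lambda|$.

**Lemma 2.**

*(a) $D(\langle\lambda+\lambda'\rangle,\langle\lambda\rangle+\langle\lambda'\rangle)\le4\sqrt{S(|\lambda|+|\lambda'|)}$.*

*(b) If $|\lambda|=|\lambda'|$, then $D(\langle\lambda\rangle,\langle\lambda'\rangle)\le\|\lambda-\lambda'\|_1+2\sqrt{S|\lambda|}$.*

*(c) Let $(u,u')$ be a random pair of equivalent multisets of size $S$, with mean measures $\bar u,\bar u'$. For every integer $B\ge1$, $D(\langle B\bar u\rangle,\langle B\bar u'\rangle)\le6S\sqrt{BS}$.*

*(d) If $w^*$ consists of $|w|$ draws with replacement from a multiset $w$, then $\mathbb ED(w^*,w)\le6\sqrt{S|w|}$.*

*Proof.* (a) In a sample of size $|\lambda|+|\lambda'|$ from the normalized sum, the number of draws from the first component is binomial with mean $|\lambda|$. The sample can therefore be coupled with the union of two separate samples so that, in expectation, at most $\sqrt{|\lambda|+|\lambda'|}$ elements differ. Apply (3), (4) and Lemma 1 to the three samples.

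(b) Couple two samples maximally, draw by draw. They differ in $\frac12\|\lambda-\lambda'\|_1$ draws on average. Apply (4) and Lemma 1.

(c) Let $(U,U')$ be the sum of $B$ independent copies of $(u,u')$, so that $U\sim U'$. Write each copy of $u$, in uniformly random order, as a row of a $B\times S$ array. Each column is an i.i.d. sample of size $B$ from $\bar u/S$. By (3) and Lemma 1,
$$\mathbb ED\big(U,\ S\langle B\bar u/S\rangle\big)\le S\sqrt{BS}.$$
An i.i.d. sample of size $BS$ from $\bar u/S$ obeys the same bound, and its expected distance from $\langle B\bar u\rangle$ is at most $S\sqrt B$. Hence $\mathbb ED(U,\langle B\bar u\rangle)\le3S\sqrt{BS}$. The same holds for $U'$, and $D(U,U')=0$.

(d) Label the $m=|w|$ elements of $w$, and let $A_l$ be the set of labels drawn at least $l$ times. Then $w^*=\sum_lA_l$ and $\sum_l|A_l|=m$. Given all the sizes $|A_l|$, each $A_l$ is by symmetry a uniform subset of its size. Partition the labels uniformly at random into sets $A'_l$ of the same sizes, so that $w=\sum_lA'_l$.

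By Lemma 1, the conditional expectation of $D(A_l,A'_l)$ is at most $2\sqrt{S|A_l|}$. Also $\mathbb E|A_l|\le m\binom ml m^{-l}\le m/l!$. The claim follows from (3), Jensen's inequality and $\sum_{l\ge1}(l!)^{-1/2}<3$. $\square$

### A.2 Construction of the statistics

Put $\xi=n^{-1/3}/3$ and $\eta=3S\xi=Sn^{-1/3}$. Let $\mathcal F$ be the compact set of functions $f:\mathcal Z\to[-1,1]$ satisfying
$$|uf-u'f|\le\xi\quad\text{for all equivalent }u,u'\text{ of size }S.$$
The next proof uses the maximal volume principle (Goreinov and Tyrtyshnikov, 2001).

**Lemma 3.** *There is a map $T:\mathcal Z\to[-1,1]^{2S}$ such that every $f\in\mathcal F$ is uniformly within $\eta$ of a combination of the coordinates of $T$ with coefficients in $[-1,1]$.*

*Proof.* Consider matrices $A=(f_i(z_j))_{i,j\le k}$ with $0\le k\le2S$, $f_i\in\mathcal F$ and $z_j\in\mathcal Z$. Choose one that maximizes $\eta^{-k}|\det A|$, where the empty determinant is $1$. The maximum is positive, so $A$ is invertible and the $z_j$ are distinct.

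Suppose that $k=2S$. By maximality each cofactor is at most $|\det A|/\eta$ in absolute value, so the entries of $A^{-1}$ are at most $1/\eta$ in absolute value. Since $\binom{2S}S>2^S$, two distinct $S$-element subsets of $\{z_1,\dots,z_{2S}\}$ are equivalent. The difference $h$ of their indicator vectors has $\|Ah\|_\infty\le\xi$. Then
$$1=\|h\|_\infty\le2S\xi/\eta=2/3,$$
which is impossible. Thus $k<2S$.

Define $T(z)=A^{-1}(f_1(z),\dots,f_k(z))^\top$, padded with zeros to length $2S$. Cramer's rule and maximality give $|T_j(z)|\le1$. Adding to $A$ a row for $f\in\mathcal F$ and a column for $z$ multiplies its determinant by
$$f(z)-\sum_{j\le k}f(z_j)T_j(z).$$
By maximality, this factor is at most $\eta$ in absolute value. $\square$

**Lemma 4.** *Suppose that $\|GT-G'T\|_\infty\le2n^{-1/3}$. If $X$ and $X'$ are i.i.d. samples of a common size $m\le n$ from $G$ and $G'$, then $\mathbb ED(X,X')\le CS^2n^{2/3}$.*

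*Proof.* By Lemma 3, every $f\in\mathcal F$ satisfies $(G-G')f\le2\eta+4Sn^{-1/3}=6\eta$. Linear programming duality gives a signed measure $\rho$ and weights $c_{u,u'}\ge0$, indexed by equivalent pairs of size $S$, such that
$$G-G'=\rho+\sum c_{u,u'}(u-u'),\qquad\|\rho\|_1+\xi\sum c_{u,u'}\le6\eta.$$
The weights sum to at most $18S$. Add weight to a pair $(u,u)$ until they sum to exactly $18S$. After normalization they define a random pair as in Lemma 2(c), with
$$G-G'=\rho+18S(\bar u-\bar u').$$

Let $s=\lceil n^{2/3}\rceil$ and $B=18Ss$. The measures $sG+B\bar u'$ and $sG'+B\bar u$ have the same mass, which is at most $19S^2s$. Their $\ell_1$ distance is at most $6\eta s$. Put $w=\langle B\bar u\rangle$ and follow the chain
$$\langle sG\rangle+w,\quad\langle sG\rangle+\langle B\bar u'\rangle,\quad\langle sG+B\bar u'\rangle,\quad\langle sG'+B\bar u\rangle,\quad\langle sG'\rangle+w.$$
Parts (c), (a), (b) and (a) of Lemma 2 bound its four steps. They give
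$$D\big(\langle sG\rangle+w,\ \langle sG'\rangle+w\big)\le6\eta s+CS^2\sqrt s.$$

The multiset $w$ appears at both ends of the chain, so it can be reused. Let $r=\lfloor m/s\rfloor$. Exchange $r$ copies of $\langle sG\rangle$ for $\langle sG'\rangle$, one at a time, in the presence of a single copy of $w$. Then remove $w$ using (4). This gives
$$D\big(r\langle sG\rangle,\ r\langle sG'\rangle\big)\le r\big(6\eta s+CS^2\sqrt s\big)+18S^2s\le CS^2n^{2/3}.$$
Finally, cut $X$ and $X'$ into $r$ pieces of size $s$ and a remainder of size less than $s$. By Lemma 1, (3) and (4), passing from the representatives to $X$ and $X'$ adds at most $2r\sqrt{sS}+s$ in expectation. $\square$

### A.3 Hiding the appended points

The points that witness $D(X,X')$ depend on the data. The next lemma replaces them by points independent of the data. It adapts the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). We write $\mathrm{TV}$ for the total variation distance between the laws of two random classes. Adding a common independent multiset to both cannot increase it.

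**Lemma 5.** *Let $(X,X')$ be a random pair of multisets with $|X|=|X'|$, taking finitely many values. Let $j,m\ge1$ be integers. There is a distribution $\zeta$ on multisets of size $j$ with the following property. If $W$ is the sum of $m$ independent draws from $\zeta$, and $d(x,x')=\mathrm{TV}([x+W],[x'+W])$ for fixed $x,x'$, then*
$$\mathbb E\,d(X,X')\le4\sqrt{S/m}\ \,\mathbb E\lceil D(X,X')/j\rceil.$$

*Proof.* Put $r=\lceil D(X,X')/j\rceil$. We may assume that $\mathbb Er>0$. Choose $e,e'$ of size $rj$ with $X+e\sim X'+e'$, padding both with common points if necessary. Split them into blocks $e_1,\dots,e_r$ and $e'_1,\dots,e'_r$ of size $j$. Let $\zeta(w)$ be the expected number of these blocks equal to $w$, divided by $2\mathbb Er$.

Let $W_t$ be the sum of $t$ independent draws from $\zeta$, and put
$$\alpha_t(w)=\mathrm{TV}([w+W_{t-1}],[W_t]).$$
This is non-increasing in $t$. The $t$ draws are independent, so their mutual informations with $[W_t]$ sum to at most the entropy of $[W_t]$, which is at most $S\log2$. By symmetry these informations are equal. Pinsker's and Jensen's inequalities give $\zeta\alpha_t\le\sqrt{S/(2t)}$. In particular, $\alpha=\alpha_{\lceil m/2\rceil}$ satisfies $\zeta\alpha\le\sqrt{S/m}$.

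Fix a value of $(X,X')$ with $r\le m/2$. Replacing draws by blocks one at a time shows that
$$\mathrm{TV}([W_m],[e+W_{m-r}])\le\sum_{i\le r}\alpha(e_i),$$
and likewise for $e'$. Since $X+e+W_{m-r}\sim X'+e'+W_{m-r}$, we obtain
$$d(X,X')\le\sum_{i\le r}\big(\alpha(e_i)+\alpha(e'_i)\big).$$
The right side has expectation $2(\mathbb Er)\,\zeta\alpha$. The remaining event $\{r>m/2\}$ has probability at most $2\mathbb Er/m$. Adding the two bounds proves the lemma. $\square$

### A.4 Conclusion of the proof

Take $T$ from Lemma 3 and fix $v$. Let $\mathcal P_v$ be the set of $P\in\mathcal P$ for which some $G_P\in\mathcal B_{\varepsilon-\kappa}(P)$ has $\|v-G_PT\|_\infty\le n^{-1/3}$. If $\mathcal P_v$ is empty, choose $\psi_v$ arbitrarily. Otherwise, fix one such $G_P$ for each $P$, and let $G_0$ be any one of them.

We will show that for every finitely supported random $P$ in $\mathcal P_v$,
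$$\min_{a\in\mathcal A}\mathbb E\,L(P,a)\le\operatorname{Risk}_\varepsilon+\kappa.\tag{5}$$
The minimax theorem, applied to the simplex on $\mathcal A$ and the closed convex hull of the vectors $L(P,\cdot)$, then yields $\psi_v$.

**Sizes.** Let $j=\lceil S^2n^{2/3}\rceil$, $m=\lceil C_1S/\kappa^2\rceil$ and $M=jm$. Here $C_1$ is a large absolute constant, and $C_0$ is chosen after $C_1$. The assumption on $n$ gives
$$M/n\le C\,C_1C_0^{-1/3}\,\kappa^3/S^2.\tag{6}$$
In particular, we may assume that $M/n\le\kappa/2$.

Independently of $P$, draw $(N_1,N_2,N_3)$ from the multinomial distribution with $n$ trials and probabilities $(1-M/n-\kappa/2,\ M/n,\ \kappa/2)$. Let $E$ be the event $\{\kappa n/4\le N_3\le3\kappa n/4\}$. By Chebyshev's inequality, $\mathbb P(E^c)\le8/(\kappa n)\le\kappa/2$. On $E$ we have $n-N_3-M\ge0$. In both applications of Lemma 5 below, the pair is taken to be two empty multisets outside $E$.

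**First application.** On $E$, let $X$ and $X_0$ consist of the first $n-N_3-M$ terms of fresh i.i.d. sequences from $G_P$ and $G_0$. Lemma 4 gives $\mathbb E[1_ED(X,X_0)]\le Cj$. Apply Lemma 5 with block size $j$ and $m$ blocks. We obtain a random multiset $W$ of size $M$, drawn independently of everything so far. The error in Lemma 5 is at most $C\sqrt{S/m}\le\kappa/4$.

**Second application.** The multiset $W$ is not an i.i.d. sample, so we resample it. Draw an i.i.d. sequence from $W/M$, and let $W^*$ consist of its first $M$ terms. Let $Y$ consist of the first $N_2$ terms of this sequence and the first $N_1$ terms of the sequence from $G_P$. On $E$, (3) and (4) give
$$D(Y,X+W)\le|N_2-M|+D(W^*,W).$$
By Lemma 2(d), $\mathbb E[1_ED(Y,X+W)]\le7\sqrt{SM}$.

Apply Lemma 5 to $(Y,X+W)$ with block size $1$ and $\lceil\kappa n/4\rceil$ blocks. It provides a fixed distribution $\nu$ on $\mathcal Z$, with error at most $56S\sqrt{M/(\kappa n)}$. By (6), this is at most $\kappa/4$ for large $C_0$. Let $V$ consist of $N_3$ fresh draws from $\nu$. On $E$ it contains at least $\lceil\kappa n/4\rceil$ draws.

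**Comparison of costs.** Given $(P,W)$, the multiset $Y+V$ is an i.i.d. sample of size $n$ from
$$H=\Big(1-\frac Mn-\frac\kappa2\Big)G_P+\frac Wn+\frac\kappa2\,\nu.$$
We have $H\ge(1-\kappa)(1-\varepsilon+\kappa)P\ge(1-\varepsilon)P$, so $H\in\mathcal B_\varepsilon(P)$. Using the second application and then the first,
$$\begin{aligned}\operatorname{Risk}_\varepsilon&\ge\mathbb E\big[1_E\,L(P,a(Y+V))\big]\\&\ge\mathbb E\big[1_E\,L(P,a(X+W+V))\big]-\kappa/4\\&\ge\mathbb E\big[1_E\,L(P,a(X_0+W+V))\big]-\kappa/2.\end{aligned}$$
The second line conditions on $(P,N_3,X,W,Y)$, and the third on $(P,N_3,X,X_0,V)$.

The collection $(1_E,X_0,W,V)$ is independent of $P$. The last expectation is therefore at least $\mathbb P(E)\min_a\mathbb EL(P,a)$. Since $\mathbb P(E^c)\le\kappa/2$, this proves (5). $\square$

## B Proofs of Theorem 2 and Corollary 1

### B.1 Proof of Theorem 2(a)

Put $\Omega=140\,k^{1/p}/R$ and $K=p/\Omega$. Then $\Delta\Omega\le2\varepsilon/3$, $\Delta\le\min\{K,R\}$ and $K\le pR$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^p$. Let $\mathcal V$ be the space of bounded functions in the span of $1,T_1,\dots,T_k$.

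**Step 1: cancelling low frequencies.** Bernstein's inequality states that a polynomial $g$ of degree at most $p$ with $|g|\le1$ on $[-K,K]$ satisfies $|g'(s)|\le p/\sqrt{K^2-s^2}$ for $|s|<K$. For such $g$,
$$|g(\Delta)-g(0)|\le p\arcsin(\Delta/K)\le1.6\,\Delta\Omega.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-K,K]$, of norm at most $1.6\,\Delta\Omega$, such that
$$\rho=\delta_\Delta-\delta_0-\nu$$
annihilates all polynomials of degree at most $p$. Here $\delta_s$ is the point mass at $s$.

Write $\hat\rho(\omega)=\int e^{i\omega s}\rho(ds)$. For $|\omega|\le\Omega$, Taylor's theorem gives
$$|\hat\rho(\omega)|\le\frac{(|\omega|\Delta)^{p+1}+1.6\,\Delta\Omega\,(|\omega|K)^{p+1}}{(p+1)!}\le3e^p\,\Delta\Omega\,(|\omega|/\Omega)^{p+1}.$$
For $|\omega|\ge\Omega$ we have $|\hat\rho(\omega)|\le\Delta|\omega|+1.6\,\Delta\Omega$. As $p\ge2$, both cases yield
$$|\hat\rho(\omega)|\le3e^p\,\Delta\Omega\,(|\omega|/\Omega)^{p/2}.\tag{7}$$

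**Step 2: averaging over the slopes.** For $f\in\mathcal V$, let $f_\sigma$ be its convolution in $y$ with $\mathcal N(0,\sigma^2)$, and put
$$h_f(\mu,b)=\int P_{(\mu+s,b)}f\ \rho(ds)=\iint f_\sigma(x,\mu+b^\top x+s)\,\gamma(x)\,dx\,\rho(ds).$$
Let $(\mu,b)$ be uniform on the box $[-R,0]\times[-R,R]^p$. On this box, $h_f$ depends only on the values of $f_\sigma$ in
$$J=\{(x,y):\ |y|\le R(1+p+\|x\|_1)\}.$$
So we may replace $f_\sigma$ by $g=f_\sigma1_J$, and use the resulting formula to extend $h_f$ to all of $\mathbb R^{p+1}$. The Fourier transform of this extension in $\mu$ is
$$\hat\rho(\omega)\int\tilde g(x,\omega)\,e^{i\omega b^\top x}\gamma(x)\,dx,\qquad\text{where }\ \tilde g(x,\omega)=\int g(x,y)e^{-i\omega y}\,dy.$$
For $\omega\ne0$, Plancherel's theorem in $b$ shows that its squared modulus integrates over $b\in\mathbb R^p$ to
$$|\hat\rho(\omega)|^2\,(2\pi/|\omega|)^p\int|\tilde g(x,\omega)|^2\gamma(x)^2\,dx.$$

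Let $\lambda$ be the measure with density $\gamma(x)^21_J(x,y)$. Insert (7), integrate over $\omega$ using Plancherel's theorem again, and divide by the volume of the box. This gives
$$\mathbb E\,h_f^2\le\Gamma\,\|f_\sigma\|^2_{L^2(\lambda)},\qquad\Gamma=\frac{9e^{2p}(\Delta\Omega)^2(2\pi/\Omega)^p}{R\,(2R)^p}.\tag{8}$$
The total mass of $\lambda$ satisfies $|\lambda|\le6pR\,(2\pi)^{-p/2}$.

**Step 3: all statistics at once.** Choose a basis of $\mathcal V$ that is orthogonal for the form $\int f_\sigma f'_\sigma\,d\lambda$, with each element of norm $1$ or $0$. By (8), the elements of norm $0$ have $h_f=0$ almost surely. If $\|f\|_\infty\le1$, then $\|f_\sigma\|_{L^2(\lambda)}^2\le|\lambda|$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\sup_{f\in\mathcal V,\ \|f\|_\infty\le1}h_f^2\ \le\ (k+1)\,\Gamma|\lambda|\ \le\ 108\,pk\,(\Delta\Omega)^2\Big(\frac{e^2\sqrt{\pi/2}}{R\Omega}\Big)^p\ \le\ \frac{108\,p}{15^p}(\Delta\Omega)^2.$$
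For $p\ge2$ the factor $108p/15^p$ is less than $1$. So there is a point $\theta=(\mu,b)$ of the box at which the supremum is at most $(\Delta\Omega)^2$. Put $\theta'=(\mu+\Delta,b)\in\Theta$. Adding back the contribution of $\nu$, we obtain
$$|P_{\theta'}f-P_\theta f|\le2.6\,\Delta\Omega\,\|f\|_\infty\qquad\text{for all }f\in\mathcal V.\tag{9}$$

**Step 4: constructing the outliers.** Let $\mathcal C$ be the convex hull of the range of $T$, and put
$$u=\frac{1-\varepsilon}\varepsilon\,(P_{\theta'}T-P_\theta T).$$
It suffices to show that $u\in\mathcal C-\mathcal C$. In that case $u=QT-Q'T$ for finitely supported distributions $Q,Q'$, and we take $G=(1-\varepsilon)P_\theta+\varepsilon Q$ and $G'=(1-\varepsilon)P_{\theta'}+\varepsilon Q'$.

The vector $u$ lies in the span of $\mathcal C-\mathcal C$. If $u\notin\mathcal C-\mathcal C$, separation within this span gives a non-constant linear combination $f$ of the coordinates of $T$ with
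$$0<\sup f-\inf f\le\frac{1-\varepsilon}\varepsilon\,(P_{\theta'}f-P_\theta f).$$
In particular, $f$ is bounded. Apply (9) to $f$ minus the midpoint of its range. Since $\Delta\Omega\le2\varepsilon/3$, the right side is at most $\frac{2.6}3(\sup f-\inf f)$. This is a contradiction. $\square$

### B.2 Proof of Theorem 2(b) and Corollary 1

Apply Theorem 1 with $\kappa=\varepsilon/2$. Then apply part (a) to the resulting $T$, with $k=2S$ and contamination $\varepsilon/2$. Since $420\cdot2^{1/p}\le600$, any $\Delta\le\varepsilon RS^{-1/p}/600$ is admissible. We obtain $\theta,\theta'$ and a common value $v=GT=G'T$. None of these depends on the task.

Consider any task on $\{P_\theta,P_{\theta'}\}$ with $L(P_\theta,a)+L(P_{\theta'},a)\ge1$ for all $a$. Theorem 1 bounds both costs under the same $\psi_v$, so
$$\operatorname{Risk}_\varepsilon\ge\tfrac12-\kappa=\tfrac{1-\varepsilon}2>\tfrac13.\tag{10}$$

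For Corollary 1, let $L(P_\theta,a)$ be the probability of an alarm given the report $a$, averaged over the past data. Let $L(P_{\theta'},a)=1-L(P_\theta,a)$. Then (10) is the claim.

For Theorem 2(b), let $L$ be the reported mass at distance more than $\delta$ from the true parameter. If $\delta<\Delta/2$, the two balls are disjoint, and (10) contradicts the assumed accuracy. Hence $\delta\ge\varepsilon RS^{-1/p}/1200$.

Finally, two models that differ by $\varepsilon\sigma$ in the intercept are within $\varepsilon$ in total variation. Their contamination neighbourhoods therefore intersect, which forces $\delta\ge\varepsilon\sigma/2$. $\square$

## C Proofs of Theorem 3 and Corollary 2

Divide $y$, $\theta$ and $\sigma$ by $w$. Then $\sigma\le1$ and $\Theta=[-\Lambda,\Lambda]^{p+1}$, where $\Lambda=R/w\ge1$. Let $\bar P_\theta$ be the regression model with noise variance $1$. Put $\tau=10^{-3}$ and $\Theta'=[-2\Lambda,2\Lambda]^{p+1}$, and define
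$$f_\theta(x,y)=\exp\{-(y-\mu-b^\top x)^2/2\}.$$

### C.1 Sketching the loss

We use the Johnson–Lindenstrauss lemma (1984) in the following form. Given $M\ge2$ vectors of norm at most $1$ in a real Hilbert space and $\alpha\in(0,1)$, some linear map into $\mathbb R^k$, with $k\le C\alpha^{-2}\log M$, changes all their inner products and squared norms by at most $\alpha$.

**Lemma 6.** *There are $k\le(C\Lambda)^p\log(2\Lambda)$, a measurable map $T_0:\mathbb R^{p+1}\to\mathbb R^k$ with $|T_0|\le1$, and vectors $q_\theta\in\mathbb R^k$ for $\theta\in\Theta'$ with $|q_\theta|\le(C\Lambda)^p$, such that*
$$|q_\theta^\top T_0-f_\theta|\le\tau\quad\text{if }|x|^2\le20p,\qquad T_0=0\quad\text{if }|x|^2>20p.$$
*Both $T_0$ and $\theta\mapsto q_\theta$ take at most $\exp\{Cp\log(2p\Lambda)\}$ values.*

*Proof.* If $|x|^2\le20p$ and $|y|>15p\Lambda$, then $f_\theta\le e^{-8}<\tau$ for all $\theta\in\Theta'$. So we set $T_0=0$ outside the region $\{|x|^2\le20p,\ |y|\le15p\Lambda\}$, and consider only points inside it.

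With $\omega\sim\mathcal N(0,1)$ we have $f_\theta=\mathbb E\,e^{i\omega(y-\mu-b^\top x)}$. Restricting to $|\omega|\le4$ changes this by less than $\tau/4$. Moreover,
$$e^{-i\omega b^\top x}=e^{|x|^2/2}\int\gamma(u-\omega b)\,e^{-iu^\top x}\,du.$$
Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_p)$ with $s=8\Lambda$. Regard the complex space $L^2(\mathcal N(0,1)\otimes\gamma_s)$ as a real Hilbert space. The truncated version of $f_\theta(z)$ is the inner product of
$$A_\theta(\omega,u)=1_{\{|\omega|\le4\}}\,e^{i\omega\mu}\,\frac{\gamma(u-\omega b)}{\gamma_s(u)}\qquad\text{and}\qquad B_z(\omega,u)=e^{|x|^2/2}\,e^{i(\omega y-u^\top x)}.$$
Here $\|B_z\|\le e^{10p}$. For $|\omega|\le4$, each coordinate of $\omega b$ is at most $s$ in absolute value, so
$$\int\frac{\gamma(u-\omega b)^2}{\gamma_s(u)}\,du=\Big(\frac{s^2}{\sqrt{2s^2-1}}\Big)^p\exp\Big\{\frac{\omega^2|b|^2}{2s^2-1}\Big\}\le(es)^p.$$
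Hence $\|A_\theta\|\le(8e\Lambda)^{p/2}$.

On the region considered, $f_\theta(z)$ is $Cp\Lambda$-Lipschitz in $(\theta,z)$. Round $\theta$ and $z$ to nets of size at most $\exp\{Cp\log(2p\Lambda)\}$, fine enough that $f_\theta(z)$ changes by at most $\tau/4$.

Divide the vectors $A_\theta$ and $B_z$ of the net points by the norm bounds above, and apply the Johnson–Lindenstrauss lemma with
$$\alpha=\frac{\tau}{4e^{10p}(8e\Lambda)^{p/2}}.$$
This changes each $\langle A_\theta,B_z\rangle$ by at most $\tau/4$. Rescaling the images gives $q_\theta$ and $T_0(z)$. The bound on $k$ follows after absorbing powers of $p$ into $C^p$. $\square$

**Lemma 7.** *For all $\theta_0,\theta_1\in\Theta$,*
$$\max_{\theta\in\Theta'}\big|q_\theta^\top(\bar P_{\theta_0}T_0-\bar P_{\theta_1}T_0)\big|\ge\frac{\min\{|\theta_0-\theta_1|,1\}}{250}.$$

*Proof.* Let $r=|\theta_0-\theta_1|>0$ and $u=(\theta_0-\theta_1)/r$. Take $\theta=\theta_0+u\in\Theta'$, so that $\theta-\theta_1=(1+r)u$. Let $t\in[0,1]$ be the squared norm of the slope part of $u$. Gaussian integration gives $\bar P_{\theta_0}f_\theta=\varphi(1)$ and $\bar P_{\theta_1}f_\theta=\varphi(1+r)$, where
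$$\varphi(s)=\frac1{\sqrt{2+ts^2}}\exp\Big\{-\frac{(1-t)s^2}{2(2+ts^2)}\Big\},\qquad-\frac{\varphi'(s)}{\varphi(s)}=\frac{ts}{2+ts^2}+\frac{2(1-t)s}{(2+ts^2)^2}.$$
So $\varphi$ decreases on $[0,\infty)$. On $[1,2]$ we have $\varphi\ge0.15$ and $-\varphi'/\varphi\ge1/18$. Hence
$$(\bar P_{\theta_0}-\bar P_{\theta_1})f_\theta\ge\min\{r,1\}/120.$$

The error $g=q_\theta^\top T_0-f_\theta$ satisfies $|g|\le\tau+1_{\{|x|^2>20p\}}$. Chernoff's bound gives $\mathbb P(|x|^2>20p)\le(20e^{-19})^{p/2}\le\tau^2$. Given $x$, the two laws of $y$ are within $\min\{2,|(\theta_0-\theta_1)^\top(1,x)|\}$ in $L^1$, and this quantity has root mean square at most $\min\{2,r\}$. By the Cauchy–Schwarz inequality,
$$|(\bar P_{\theta_0}-\bar P_{\theta_1})g|\le4\tau\min\{r,1\}.$$
The claim follows because $1/120-4\tau\ge1/250$. $\square$

### C.2 Proof of Theorem 3

Let $T$ be the convolution of $T_0$ in $y$ with $\mathcal N(0,1-\sigma^2)$. Then $P_\theta T=\bar P_\theta T_0$, and $|q_\theta^\top T|\le2$ everywhere. The same convolution turns $f_\theta$ into a multiple of (2), with the value of $\beta$ stated in Section 4.

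Round each coordinate of $T$ to a multiple of $\varepsilon/(\sqrt k\max_\theta|q_\theta|)$. This changes every $q_\theta^\top T$ by at most $\varepsilon$. The procedure stores the exact sums of the rounded values, so it is coherent. Since $1/\varepsilon\le n$, each of its $k$ counters takes at most $C(\log n+p\log(2\Lambda))$ bits. The total is at most $(C\Lambda)^p\log^2(n\Lambda)$.

With $v$ the final average, report
$$\hat\theta\in\operatorname*{argmin}_{\vartheta\in\Theta}\ \max_{\theta\in\Theta'}\big|q_\theta^\top(v-P_\vartheta T)\big|.$$
The minimum is attained because the criterion is continuous in $\vartheta$.

Suppose the data are drawn from $H\in\mathcal B_\varepsilon(P_{\theta_0})$, and consider the criterion at $\vartheta=\theta_0$. Contamination contributes at most $4\varepsilon$, and rounding at most $\varepsilon$. By Hoeffding's inequality and a union bound over the values of $q_\theta$, sampling contributes at most $\varepsilon$ with probability at least $2/3$.

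On this event the criterion is at most $6\varepsilon$ at both $\theta_0$ and $\hat\theta$. Lemma 7 gives
$$\min\{|\hat\theta-\theta_0|,1\}\le3000\,\varepsilon<1.$$
In the original units, $|\hat\theta-\theta_0|\le3000\,\varepsilon w$. $\square$

### C.3 Proof of Corollary 2 and the order-dependent comparison

The lower bound is Theorem 2(b). For the upper bound, apply Theorem 3 with
$$R/w=\min\big\{R/\sigma,\ c\,(S/\log^2n)^{1/p}\big\}.$$
The assumption on $S$ makes this at least $1$. It is also at most $n$, so $\log^2(nR/w)\le4\log^2n$, and the memory is at most $S$ when $c$ is small enough. The condition on $n$ in Theorem 3 holds because $p$ and $R/w$ are both at most $S$. $\square$

For the second row of the table in Section 4, take $w=\sigma$. Then $T=T_0$, and a value of $T$ can be named with $O(p\log(2pR/\sigma))$ bits. Store these names for the first $\lceil C\varepsilon^{-2}p\log(2pR/\sigma)\rceil$ observations and ignore the rest. Computing $\hat\theta$ from them gives accuracy $3000\,\varepsilon\sigma$ with $O(\varepsilon^{-2}p^2\log^2(2pR/\sigma))$ bits.
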